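# Parameters of association for which Simpson's paradox is rare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudas showed that a continuous and monotone parameter of association for $k$ binary variables, which changes sign when the categories of a variable are swapped, is directionally collapsible only if its sign is that of a linear contrast of the cell entries. This paper proves a quantitative form of that theorem. If a parameter produces Simpson's paradox in a random table with probability $\varepsilon$, then its sign differs from that of the contrast with probability at most $C\sqrt{\varepsilon}$. The constant $C$ is absolute, so it does not depend on the number of variables, and the exponent $1/2$ is the best possible for every $k\ge2$. Continuity and monotonicity may be replaced by measurability and the almost sure absence of zeros, if the negative of the contrast is also allowed. The theorem of Rudas is recovered at $\varepsilon=0$.

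**Keywords:** directional collapsibility, Laguerre polynomials, random contingency tables, Simpson's paradox, stability

## 1 Introduction

Simpson's paradox occurs when the association has the same direction in both layers of a contingency table and the opposite direction in their sum. Whether it occurs depends on how association is measured. Extending his work on treatment selection (Rudas, 2010), Rudas (2015, Theorem 4) proved under two assumptions that a parameter of association in a $2^k$ table preserves its direction under every collapsing if and only if it always has the sign of a linear contrast, $DI_k$. The characterization is still quoted in this exact form in the overview by Rudas and Bergsma (2023).

That theorem says nothing about a parameter which admits even one reversal. It leaves open whether a parameter could judge direction quite differently from $DI_k$ and still produce the paradox only rarely, perhaps ever more rarely as $k$ grows. The frequency of the paradox has been studied for particular notions of association. For the odds ratio in a uniformly distributed $2\times2\times2$ table it is $1/60$, see Pavlides and Perlman (2009), where the proof is credited to Hadjicostas. Linusson and Stamps (2018) considered a trivariate version. The present paper gives a lower bound for all the parameters considered by Rudas, and for a much larger class:
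$$
P(\text{Simpson's paradox})\ \ge\ c\,P(\text{the direction differs from that given by }DI_k)^2 .
$$
Here $c>0$ depends neither on the parameter nor on $k$. In the larger class, $DI_k$ may have to be replaced by $-DI_k$.

The question is modelled on the quantitative versions of Arrow's theorem due to Kalai (2002), Mossel (2012) and Keller (2012). As in Keller's work, a qualitative result based on an invariance principle is combined with a separate analysis near the exact solution. There is also a Gaussian counterpart. For Gaussian layers, the nonnegativity of the reversal probability is a case of the inequality of Borell (1985), and this is how Kindler, Kirshner and O'Donnell (2018) prove that case. Stability in Borell's inequality was established by Mossel and Neeman (2015) and sharpened by Eldan (2015). Transferring such results to tables leaves an error term which does not vanish with the reversal probability, so they serve here for the qualitative step only.

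Section 2 defines the two probabilities, derives formulas for them, and shows by an example that the square cannot be improved. Section 3 treats fixed $k$ first and large $k$ next, and ends with the main result, Theorem 6. Section 4 discusses its meaning and its limits.

## 2 Some properties of parameters of association in random tables

Let $T_k=\{1,2\}^k$ and $n=2^k$. A table is a vector $x=(x_t:t\in T_k)$ with positive entries. A cell $t$ is even or odd according to the number of $2$'s among its indices, and $\chi_t$ is $1$ or $-1$ accordingly. The unit vector of cell $t$ is $e_t$. Write
$$
DI(x)=DI_k(x)=\sum_t\chi_tx_t,\qquad N(x)=\sum_tx_t,\qquad L(x)=\frac{DI(x)}{\sqrt n},\qquad q(x)=\Big(\frac1n\sum_tx_t^2\Big)^{1/2}.
$$
A parameter of association $f_k$ is a real function of the table. Throughout, $g=\operatorname{sgn}f_k$ and $h=\operatorname{sgn}DI$. The following three properties are those of Rudas (2015).

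**Property 1.** The function $f_k$ is continuous, vanishes on constant tables, and is strictly increasing in the entry of cell $(1,\dots,1)$. ∎

**Property 2.** Swapping the two categories of any one variable changes $g$ to $-g$. ∎

**Property 3** (directional collapsibility). If $g(x)=g(y)$, then $g(x+y)=g(x)$. ∎

For any cells $t,t'$, exactly one combination of swaps exchanges $t$ and $t'$. Under Property 2 it multiplies $g$ by $\chi_t\chi_{t'}$. Functions which transform in this way are called antisymmetric.

For most of the paper, Property 1 is replaced by a much weaker condition.

**Property 1\*.** The function $f_k$ is measurable, and its zero set has Lebesgue measure zero. ∎

Property 1 implies Property 1\*, because it allows at most one zero on each line parallel to $e_{(1,\dots,1)}$. Properties 1\* and 2 are assumed from now on.

Let $X$ and $Y$ be the two layers of a $2^{k+1}$ table with independent standard exponential entries, and let $S=X+Y$ be the collapsed table. Define
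$$
\varepsilon=P\big(g(X)=g(Y)=-g(S)\big),\qquad \delta=P\big(g(X)\ne h(X)\big).
$$
Divided by its total, $(X,Y)$ is uniformly distributed over all probability distributions on $T_{k+1}$. So if $g$ is unaffected by rescaling the table, $\varepsilon$ is the proportion of those distributions which exhibit Simpson's paradox. Such scale invariance is not assumed below.

Two standard properties of gamma variables are used repeatedly. Given $S$, each of $X$ and $Y$ is uniform on the box $\prod_t[0,S_t]$. Also, in each of $X$, $Y$ and $S$, the following are independent: the total $N$, the ratio $DI/N$, the proportions within the even cells, and the proportions within the odd cells. The ratio has a symmetric beta distribution on $(-1,1)$.

The following known results are also needed.

**(R1)** A nonconstant linear function of a random vector with a log-concave density has a log-concave density. If $W$ has such a density and variance $\sigma^2$, the density is at most $1/\sigma$. If $W$ is also symmetric about zero, then $P(|W|<y)$ is concave in $y\ge0$ and, by Gauss's inequality, is at least $\min\{y/(\sqrt3\sigma),2/3\}$.

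**(R2)** A polynomial $r$ of degree at most $D$ in a log-concave random vector satisfies $\|r\|_p\le C(p,D)\|r\|_2$ for $2\le p<\infty$, in every dimension (see Carbery & Wright, 2001).

**(R3)** Let $v$ be a function of a standard Gaussian vector, with values in $[-1,1]$ and mean zero. Let $W_j(v)$ be the squared norm of its Hermite component of degree $j$. Then $\sum_j2^{-j/2}W_j(v)\le1/2$ (Borell, 1985). If the sum tends to $1/2$ along a sequence, in arbitrary dimensions, then the $L^1$ distance of $v$ from the set of $\pm1$-valued indicators of half-spaces tends to zero (Mossel & Neeman, 2015, Corollary 1.9 of the arXiv version). In particular, $W_1(v)\to2/\pi$.

**(R4)** Fix a finite probability space $\Omega$ and $0<\gamma<1$. Expand $u_n:\Omega^n\to[-1,1]$ in products of the elements of an orthonormal basis of $L^2(\Omega)$ containing $1$. The order of a term is its number of nonconstant factors. Suppose that, for every $j$ and every coordinate, the terms of order at most $j$ involving that coordinate have squared norm at most $j/n$. Multiply the terms of order $j$ by $(1-\gamma)^j$, and replace the nonconstant basis functions of the coordinates by independent standard Gaussian variables. The resulting polynomial $Q_n$ satisfies $E\operatorname{dist}(Q_n,[-1,1])^2\to0$ as $n\to\infty$. This is a special case of the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010, Theorem 3.20).

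The first theorem expresses $\varepsilon$ through the set on which $f_k$ and the contrast disagree. Put $A=\{g\ne h\}$ and $F=h1_A$, and let
$$
w_1(x)=h(x)\,Eh(x+Y),\qquad w_2(s)=h(s)\,E[h(X)\mid S=s],
$$
$$
I_1=E[1_A(X)w_1(X)],\qquad I_2=E[1_A(S)w_2(S)],\qquad K=I_1+I_2 .
$$

**Theorem 1.** The reversal probability is
$$
\varepsilon=\tfrac14-\tfrac12E[g(X)g(S)]=K-2E[F(X)F(S)]. \tag{1}
$$
Further, $I_1\ge\delta^2/2$, and
$$
w_1\ge\min\{|L|/\sqrt3,\ 2/3\},\qquad w_2\ge\min\{|L|/q,\ 2/3\}. \tag{2}
$$

**Proof.** Almost surely, the indicator of a reversal is $(g(X)-g(S))(g(Y)-g(S))/4$. Property 2 gives $Eg(X)=0$, and the first equality follows. Applied to $h$, which has no reversals, it gives $E[h(X)h(S)]=1/2$. Substituting $g=h-2F$ then gives the second equality.

Since $L(Y)$ is symmetric, $w_1(x)=P(|L(Y)|<|L(x)|)$. Thus $w_1(X)$ is uniform on $[0,1]$, and its integral over an event of probability $\delta$ is at least $\delta^2/2$. Given $S=s$, the variable $W=L(X)-L(Y)$ is symmetric with variance $q(s)^2/3$, and $2L(X)=L(s)+W$. Hence $w_2(s)=P(|W|<|L(s)|\mid S=s)$. Now (2) follows from (R1). ∎

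**Example 1.** For the log odds ratio $LOR_k(x)=\sum_t\chi_t\log x_t$, the correlation of $LOR_k(X)$ with $LOR_k(S)$ is $(1-6/\pi^2)^{1/2}$, and its correlation with $DI(X)$ is $\sqrt6/\pi$. By (1) and the bivariate central limit theorem, as $k\to\infty$,
$$
\varepsilon\to\frac1\pi\arcsin\frac{\sqrt6}\pi-\frac14\approx0.035,\qquad
\delta\to\frac1\pi\arccos\frac{\sqrt6}\pi\approx0.215 .
$$
∎

The next example shows that $\varepsilon$ can be of order $\delta^2$.

**Example 2.** Fix $k\ge2$, and for $0<\theta\le1$ let
$$
f_k(x)=DI(x)+\theta\Big(\max_{t\text{ even}}x_t-\max_{t\text{ odd}}x_t\Big).
$$
Properties 1 and 2 hold, and $g$ is scale invariant. Since $|f_k-DI|\le\theta N$, a reversal forces both $|DI(X)|$ and $|DI(Y)|$ to be at most $2\theta N(S)$. Given the totals, the two ratios $DI/N$ are independent with bounded densities. Therefore
$$
\varepsilon=O(\theta^2)\,E\frac{N(S)^2}{N(X)N(Y)}=O(\theta^2).
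$$
With positive probability, the largest proportion within the even cells of $X$ is below $0.6$ and that within the odd cells is above $0.9$. On this event, with $u=DI/N$, one has $f_k/N\le u+\theta(0.75u-0.15)$, which is negative for $0<u<\theta/12$. So $\delta$ is at least a positive multiple of $\theta$. ∎

The dependence between $X$ and $S$ has a classical diagonal form (see Eagleson, 1964). For $\nu=1,2$, let $p^{(\nu)}_j$ be the orthonormal Laguerre polynomials, with positive leading coefficients, of the gamma distribution with shape $\nu$. Then
$$
E[p_j^{(1)}(X_t)\mid S_t]=(j+1)^{-1/2}p_j^{(2)}(S_t),
$$
and the same holds with the roles of $X_t$ and $S_t$ and of the two systems exchanged.

Square integrable functions of $X$ and of $S$ are identified with their coefficient vectors in the respective product bases $p_{\mathbf m}=\prod_tp^{(\nu)}_{m_t}$. With this convention,
$$
E[U(X)V(S)]=\langle U,\Lambda V\rangle,\qquad
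\Lambda p_{\mathbf m}=\lambda_{\mathbf m}p_{\mathbf m},\qquad
\lambda_{\mathbf m}=\prod_t(1+m_t)^{-1/2}. \tag{3}
$$
The degree of $\mathbf m$ is $|\mathbf m|=\sum_tm_t$, and $U_d$ denotes the part of $U$ of degree $d$. If $U$ is antisymmetric, then $U_0=0$ and $U_1$ is a multiple of $L$. Note that $\lambda_{\mathbf m}=2^{-1/2}$ in degree one, while $\lambda_{\mathbf m}\le3^{-1/2}$ in all higher degrees.

## 3 Approximate directional collapsibility

The first result gives the square root bound for a fixed number of variables. Its proof moves a fixed vector from one layer to the other, which changes neither the collapsed table nor the joint density.

**Theorem 2.** For every $k$ there is a constant $C_k$ such that $\min(\delta,1-\delta)\le C_k\sqrt\varepsilon$.

**Proof.** In this proof constants may depend on $k$. Take any $\eta>\sqrt\varepsilon$. It suffices to obtain the bound $O(\eta)$ when $\eta$ is small. For $v\in\mathbb R^{T_k}$ let
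$$
\alpha(v)=P\big(X+v>0,\ g(X)=1,\ g(X+v)=-1\big).
$$
Suppose $g(x)=g(y)=1$ and $g(x+v)=g(y-v)=-1$. Apart from a null set, either $(x,y)$ is a reversal with positive layers, or $(x+v,y-v)$ is a reversal with negative layers. The two pairs have the same density, so
$$
\alpha(v)\alpha(-v)\le\varepsilon . \tag{4}
$$

*Shifts which preserve the contrast.* Let $v=b(e_t+e_{t'})$, with $b\ge0$, $t$ even and $t'$ odd. The swaps exchanging $t$ and $t'$ fix $v$ and change the sign of $g$. Hence $P(g(X)=-1,\ g(X+v)=1)=\alpha(v)$, and a change of variables gives $\alpha(-v)=e^{-2b}\alpha(v)$. By (4),
$$
P\big(g(X)\ne g(X+v)\big)\le2e^b\eta .
$$
Every $v\ge0$ with $DI(v)=0$ is a sum of at most $n^2$ such vectors, and a bounded shift increases the density of $X$ on the positive orthant by at most a bounded factor. So, uniformly for such $v$ in any bounded set,
$$
P\big(X+v>0,\ g(X)\ne g(X+v)\big)=O(\eta). \tag{5}
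$$
The restriction $v\ge0$ can be dropped. To see this, compare both $g(X)$ and $g(X+v)$ with $g(X+v+b\mathbf 1)$, where $\mathbf 1$ is the table of ones and $b=\max_t|v_t|$.

Put $c=\log(2n^2)$ and $R=nc$, and let
$$
Q=\{x>0:\ |DI(x)|<R,\ N(x)<4R\}.
$$
The sections $Q_y=Q\cap\{DI=y\}$, $|y|<R$, have volumes bounded above and away from zero. Integrating (5) over a sufficiently large bounded part of the hyperplane $DI(v)=0$ gives
$$
\int_{-R}^R\operatorname{vol}(Q_y\cap\{g=1\})\operatorname{vol}(Q_y\cap\{g=-1\})\,dy=O(\eta).
$$
Let $u(y)$ be the majority value of $g$ on $Q_y$, or $\operatorname{sgn}y$ in case of a tie. Then $u$ is odd, and $g=u(DI)$ on $Q$ outside a set of volume $O(\eta)$.

*The function $u$.* For $0<l\le1$, let $m_+(l)$ and $m_-(l)$ be the measures of the sets of $y\in(-R,R-l)$ with $u(y+l)>u(y)$ and with $u(y+l)<u(y)$, respectively. Let $t$ be even. The part of $Q_y$ where $N<2R$ has volume bounded away from zero, and it stays in $Q$ when $le_t$ is added. So $m_\mp(l)=O(\alpha(\pm le_t)+\eta)$. By (4), $\min(m_+,m_-)\le C_0\eta$ for a constant $C_0>0$. Also,
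$$
|m_+-m_-|=\frac12\Big|\int_{-R}^{R-l}\big(u(y+l)-u(y)\big)\,dy\Big|\le l .
$$
Consequently
$$
\int_{-R}^{R-l}|u(y+l)-u(y)|\,dy\le2l+4C_0\eta . \tag{6}
$$

Take $l=8C_0\eta$, and for $|y|\le R-l/2$ let $\bar u(y)$ be the average of $u$ over $[y-l/2,y+l/2]$. By (6), $\int|u-\bar u|=O(\eta)$, and the total variation of $\bar u$ is at most $5/2$. As $\bar u$ is odd, $\bar u(0)=0$ and its variation on the positive side is at most $5/4$. It therefore cannot reach both $1/2$ and $-1/2$ there. After replacing $g$ by $-g$ if necessary, $\bar u>-1/2$ on the positive side, and so $u=-1$ there only on a set of measure $O(\eta)$. This proves $P(X\in A\cap Q)=O(\eta)$.

*Tables outside $Q$.* Let $\mathcal V$ consist of the vectors $ce_t$ and $c(e_t+e_{t'})$, with $t$ even and $t'$ odd. It has at most $n^2$ elements, and $\alpha(v)=O(\eta)$ for each of them. For the second kind this is (5). For the first kind, $g=h$ on all but $O(\eta)$ of $Q$, so the tables in $Q$ with $x_t>c$ and $0<DI(x)<c$ show that $\alpha(-ce_t)$ is bounded away from zero. Then (4) applies.

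Let $A_+=A\cap\{DI>0\}$. Every table $x\notin Q$ with $DI(x)>0$ admits a $v\in\mathcal V$ with $x-v>0$ and $DI(x-v)>0$. A vector of the first kind serves if $DI(x)\ge R$, and one of the second kind otherwise. Almost surely, if $X+v\in A_+$ and $DI(X)>0$, then either $X\in A_+$ or the event defining $\alpha(v)$ occurs. By the lack of memory of the exponential distribution,
$$
P(X\in A_+\setminus Q)\le\sum_{v\in\mathcal V}e^{-N(v)}\big(P(X\in A_+)+\alpha(v)\big)\le\tfrac12P(X\in A_+)+O(\eta).
$$
Hence $\delta=2P(X\in A_+)=O(\eta)$. ∎

It remains to show that $C_k$ can be chosen to be bounded. The next theorem is a qualitative step in this direction.

**Theorem 3.** Along any sequence of parameters with $k\to\infty$ and $\varepsilon\to0$, one has $\min(\delta,1-\delta)\to0$.

**Proof.** Let $\Sigma_1$ and $\Sigma_2$ be the values of $\langle g,\Lambda g\rangle$ when $g$ is expanded as a function of $X$ and of $S$, respectively. By (1), (3) and the Cauchy–Schwarz inequality,
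$$
\tfrac12-2\varepsilon\le(\Sigma_1\Sigma_2)^{1/2}. \tag{7}
$$

Fix $\nu\in\{1,2\}$. For a single cell, let $\Pi$ be conditional expectation with respect to the partition of $(0,\infty)$ into $2^i$ equiprobable intervals, and let $\Lambda_0$ be the one-cell factor of $\Lambda$. Since $\Lambda_0$ is compact, $\beta_i=\|\Lambda_0-\Pi\Lambda_0\Pi\|\to0$ as $i\to\infty$. Both operators fix the constants and have norm at most $2^{-1/2}$ on functions of mean zero. On each Hoeffding component of order $j$, their tensor powers thus differ in norm by at most $j2^{-(j-1)/2}\beta_i\le2\beta_i$. So $u=\Pi^{\otimes n}g$ satisfies
$$
|\langle u,\Lambda u\rangle-\Sigma_\nu|\le2\beta_i .
$$
Let $W_j(u)$ be the squared norm of the terms of $u$ which involve exactly $j$ cells. By (3),
$$
\langle u,\Lambda u\rangle\le\sum_j2^{-j/2}W_j(u)-(2^{-1/2}-3^{-1/2})\big(W_1(u)-\|u_1\|^2\big), \tag{8}
$$
and the last bracket is nonnegative.

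The function $u$ is antisymmetric and bounded by $1$ in absolute value. The swaps are transitive on the cells, so every cell carries the same weight in the terms of order at most $j$, and this weight is at most $j/n$. Thus (R4) applies for fixed $i$ and $\gamma$. Its conclusion remains valid if $i\to\infty$ and $\gamma\to0$ slowly enough along the sequence.

Truncate the Gaussian polynomial to $[-1,1]$. Its mean $\mu$ then tends to zero. Subtract $\mu$ and divide by $1+|\mu|$. These operations change the polynomial by $o(1)$ in $L^2$, and produce a function $v$ as in (R3) with $W_j(v)-W_j(u)\to0$ for every $j$. By (R3) and (8), $\limsup\Sigma_\nu\le1/2$.

Now (7) forces $\Sigma_1\to1/2$. For $\nu=1$, (8) and (R3) then give $W_1(u)\to2/\pi$ and $W_1(u)-\|u_1\|^2\to0$. By antisymmetry, $\|u_1\|=|E[u(X)L(X)]|$. Further,
$$
|E[(g-u)(X)L(X)]|\le\|L-\Pi^{\otimes n}L\|=\|p_1^{(1)}-\Pi p_1^{(1)}\|\to0 .
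$$
After a suitable choice of the sign of each $g$, it follows that $E[g(X)L(X)]\to\sqrt{2/\pi}$. This is also the limit of $E|L(X)|$, so $E[1_A(X)|L(X)|]\to0$. The density of $L(X)$ is at most $1$, and therefore $\delta\to0$. ∎

By (1), the sharp bound will follow if $2E[F(X)F(S)]$ is at most a fixed fraction, less than one, of $K$. Since $K$ may be arbitrarily small compared with $1/n$, every error has to be estimated relative to $K$. The next theorem does this for collapsed tables with very large entries and for terms of high degree.

**Theorem 4.** Let $k\ge3$, $M\ge2$ and $G=F1_{\{q\le M^4\}}$. Expand $F$ as a function of $X$ and $G$ as a function of $S$. There is an absolute constant $C$ such that, for all $d\ge0$ and $D\ge1$,
$$
|E[F(X)F(S)]-\langle F,\Lambda G\rangle|\le CK/M, \tag{9}
$$
$$
\|F_d\|^2+\|G_d\|^2\le C2^dM^4K, \tag{10}
$$
$$
\sum_{d>D}|\langle F_d,\Lambda G_d\rangle|\le CM^2D^{-1/2}K. \tag{11}
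$$

**Proof.** The left side of (9) is at most the probability of
$$
\mathcal E=\{X\in A,\ S\in A,\ q(S)>M^4\}.
$$
Write $\ell_X,\ell_Y,\ell_S$ for $|L(X)|,|L(Y)|,|L(S)|$. At least one of the following holds:

(a) $\ell_S\le\min(\ell_X,1)/M$;

(b) $\ell_X\le\min(\ell_S,1)/M$;

(c) $\min(\ell_S,1)<M\ell_X$ and $\max(q(Y),\ell_Y)>M$;

(d) $q(Y)\le M$ and $\ell_Y\le M^2\ell_S$.

Indeed, if the first three fail, then $q(Y)\le M$, $\ell_Y\le M$ and $\min(\ell_X,1)<M\ell_S$. If $\ell_X\le1$, then $\ell_Y\le\ell_X+\ell_S\le M^2\ell_S$. If $\ell_X>1$, then $\ell_Y\le M<M^2\ell_S$.

It will be shown that (a) and (c) have probability at most $Cw_1(X)/M$ given $X$. Likewise, when $q(S)>M^4$, (b) and (d) have probability at most $Cw_2(S)/M$ given $S$. Together these bounds give $P(\mathcal E)\le CK/M$.

Given $X$, the density of $L(S)$ is at most $1$. Given $S$, the densities of $L(X)$ and $L(Y)$ are at most $\sqrt{12}/q(S)$. With (2), this settles (a) and (b).

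For (c), split the cells into halves $B_1,B_2$ according to the first variable. Then $q(Y)^2+\ell_Y^2\le Z_1+Z_2$, where
$$
Z_i=\frac1n\sum_{t\in B_i}Y_t^2+\frac2n\Big(\sum_{t\in B_i}\chi_tY_t\Big)^2,\qquad EZ_i=2 .
$$
Given $X$ and the entries of $Y$ in $B_i$, the density of $L(S)$ is at most $\sqrt2$. By Markov's inequality, (c) has conditional probability at most $CM^{-2}\min(M\ell_X,1)$, and (2) gives the required bound.

For (d), fix $S=s$ and let $\mathcal C$ be the convex set of those $y$ in the box $\prod_t[0,s_t]$ for which $q(y)\le M$ and $|L(y)|\le M^2|L(s)|$. For $0\le\theta\le1$ put
$$
\mathcal C_\theta=(1-\theta)\mathcal C+\theta(s-\mathcal C).
$$
This set lies in the box, and by the Brunn–Minkowski inequality its volume is at least that of $\mathcal C$. Its points satisfy $q(y-\theta s)\le M$ and $|L(y)|\le2M^2|L(s)|$. When $\theta$ runs through the multiples of $3M/q(s)$ in $[0,1]$, these sets are disjoint, and there are at least $M^3/3$ of them. Hence
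$$
P(Y\in\mathcal C\mid S=s)\le\frac3{M^3}P\big(\ell_Y\le2M^2|L(s)|\ \big|\ S=s\big)\le\frac CM\,w_2(s).
$$
This proves (9).

Next split the cells into four blocks according to the first two variables. Let $\Lambda_{(b)}$ be the diagonal operator whose entry is the product of $(1+m_t)^{-1/2}$ over block $b$. The claim is that
$$
\|\Lambda_{(b)}F\|^2\le CI_1,\qquad\|\Lambda_{(b)}G\|^2\le CM^4I_2 . \tag{12}
$$
Let $W$ agree with $S$ on block $b$ and with $X$ elsewhere. Draw $X'$ from the conditional distribution of $X$ given $W$, independently of $(X,Y)$ given $W$. The pair $(X,X')$ is exchangeable, so
$$
\|\Lambda_{(b)}F\|^2=E[F(X)F(X')]\le2P\big(X\in A,\ |L(X')|\le|L(X)|\big).
$$
Let $Y_+$ be the total of $Y$ on the block. Given $(X,Y)$, the variance of $L(X')$ is at least $Y_+^2/(3n^2)$. By (R1), its density given $X$ alone is at most
$$
E\big[\sqrt3\,n/Y_+\big]=\frac{\sqrt3\,n}{n/4-1}\le8\sqrt3 .
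$$
With (2), this gives the first bound in (12).

For the second bound, let $W$ agree with $X$ on the block and with $S$ elsewhere, and draw a conditionally independent copy $S'$ of $S$. The conditional density of $L(S')$ is at most $2$. The same argument gives the bound $CE[|G(S)|\min(\ell_S,1)]$. Since $q\le M^4$ wherever $G\ne0$, (2) completes the proof of (12).

In degree $d$ the entries of $\Lambda_{(b)}^2$ are at least $2^{-d}$, so (12) implies (10). If $|\mathbf m|>D$, some block carries degree greater than $D/4$, and its factor in $\lambda_{\mathbf m}$ is at most $2D^{-1/2}$. Group the indices $\mathbf m$ by the first such block. Within each group, apply the Cauchy–Schwarz inequality and (12), using one of the other blocks for $F$ and a different one for $G$. This gives (11). ∎

The terms of low degree are treated next. Expanding a deficit around its extremal set follows the approach of Fuglede (1989) to the isoperimetric inequality. The approximate raising and lowering operators in the proof are of the kind introduced by Holstein and Primakoff (1940).

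**Theorem 5.** Along any sequence of parameters with $k\to\infty$, $\varepsilon\to0$ and $\delta\to0$, eventually $\varepsilon\ge\delta^2/200$.

**Proof.** By (1), $K\le\varepsilon+2\delta\to0$. If $K=0$ then $\delta=0$, so assume $K>0$. Fix $M$ and $D$. The implied constants below may depend on them.

The first four steps treat two cases together. For $\nu=1$ the table is $X$ and $H=F(X)$. For $\nu=2$ the table is $S$ and $H=G(S)$. In both cases $H$ is antisymmetric, it equals $0$ or $h$ at each point, and $E[|H|w_\nu]\le I_\nu$.

*Step 1: a coordinate for the contrast.* Put
$$
\ell=L/\sqrt\nu,\qquad z=\sqrt{\nu n}\,DI/N,\qquad\text{so that}\quad\ell=zN/(\nu n).
$$
Let $\xi_t$ be the proportion of cell $t$ within its parity class, and let $Z=(N,\xi)$. Then $z$ and $Z$ are independent, and the entry in cell $t$ is
$$
\tfrac12N\big(1+\chi_tz/\sqrt{\nu n}\big)\xi_t . \tag{13}
$$
The variable $z$ is a rescaled symmetric beta variable. Its moments converge to the standard Gaussian ones, and the maximum $\mu_n$ of its density tends to $(2\pi)^{-1/2}$. Also, $\ell-z\to0$ in every $L^p$, $p<\infty$.

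There are functions $b_\nu(Z)$ with
$$
w_\nu\ge b_\nu(Z)\min(|z|,1/2). \tag{14}
$$
For $\nu=1$, the concavity in (R1) allows the choice
$$
b_1=2P(|L(Y)|<1/2)\min(1,N/n).
$$
For $\nu=2$, (13) gives
$$
\frac{|L|}q\ge\frac{2|z|}{(\sqrt{2n}+|z|)(\sum_t\xi_t^2)^{1/2}},
$$
and (2) allows the choice
$$
b_2=\frac2{(\sqrt{2n}+1)(\sum_t\xi_t^2)^{1/2}} .
$$
Here $b_2<1$, because $\sum_t\xi_t^2\ge4/n$.

By the central limit theorem and the law of large numbers, $b_\nu\to c_\nu$ in probability, where
$$
c_1=2\big(2\Phi(1/2)-1\big)=0.7658\ldots,\qquad c_2=1/\sqrt3,
$$
and $\Phi$ is the standard normal distribution function. For every $p$, the variables $1/b_\nu$ are eventually bounded in $L^p$. For $\nu=1$ this follows from the negative moments of the gamma variable $N$. For $\nu=2$, Jensen's inequality gives $E(n\sum_t\xi_t^2)^p\le E(n\xi_t)^{2p}=O(1)$. Hence $1/b_\nu\to1/c_\nu$ in every $L^p$.

By (14), $|z|\le w_\nu\max(1,2|z|)/b_\nu$. Also $\|Hw_\nu\|_{4/3}\le K^{3/4}$. So, by Hölder's inequality, any sequence of random variables $V$ which is bounded in every $L^p$ satisfies
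$$
E|HzV|=O(K^{3/4})=o(\sqrt K). \tag{15}
$$

*Step 2: two operators.* On polynomials, define the mutually adjoint operators
$$
a^*p_{\mathbf m}=\frac1{\sqrt n}\sum_{t:\,m_t=0}\chi_tp_{\mathbf m+e_t},\qquad
ap_{\mathbf m}=\frac1{\sqrt n}\sum_{t:\,m_t=1}\chi_tp_{\mathbf m-e_t}.
$$
The commutator $aa^*-a^*a$ is diagonal. Its entry is $(\#\{t:m_t=0\}-\#\{t:m_t=1\})/n$, which lies in $[1-2|\mathbf m|/n,\,1]$.

This has three consequences in bounded degrees. By induction on the degree, $a$ and $a^*$ are bounded uniformly in $n$. Since $aa^*\ge1-o(1)$, one has $\|ar\|\ge(1-o(1))\|r\|$ for $r\perp\ker a$. Finally, for unit vectors $r,r'\in\ker a$ and fixed $i,j$,
$$
a(a^*)^jr=j(a^*)^{j-1}r+o(1),\qquad
\langle(a^*)^ir,(a^*)^jr'\rangle=1_{\{i=j\}}\,j!\,\langle r,r'\rangle+o(1), \tag{16}
$$
uniformly in $r$ and $r'$.

By (3),
$$
\Lambda a^*=2^{-1/2}a^*\Lambda . \tag{17}
$$
Taking adjoints shows that $\Lambda$ preserves $\ker a$.

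Multiplication by $\ell=n^{-1/2}\sum_t\chi_tp_1^{(\nu)}(x_t)$ is described by the three-term recurrence of the Laguerre polynomials. The transitions between $m_t=0$ and $m_t=1$ give $a+a^*$, and there is no diagonal term at $m_t=0$. All other terms preserve the support of $\mathbf m$. In degree $d$ there are at most $3d$ of them, each of size $O(n^{-1/2})$. Different supports are orthogonal, so in bounded degrees
$$
\ell r=(a+a^*)r+O(n^{-1/2}\|r\|). \tag{18}
$$

*Step 3: the form of the coefficients.* Let $r$ be a unit vector of degree exactly $d\le D$. By (R2) and (15), $E[H\ell r]=o(\sqrt K)$, uniformly in $r$. With (10) and (18), this gives
$$
aH_{d+1}+a^*H_{d-1}=o(\sqrt K), \tag{19}
$$
where $H_{-1}=0$. Let $\varphi_d$ be the orthogonal projection of $H_d$ on $\ker a$. Then, for $d\le D$,
$$
H_d=\sum_{0\le j\le d/2}\frac{(-1)^j}{2^jj!}(a^*)^{2j}\varphi_{d-2j}+o(\sqrt K). \tag{20}
$$
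This is proved by induction on $d$. By (16), the sums in (20) also satisfy (19). So the difference between $H_d$ and its sum is mapped by $a$ to a vector of norm $o(\sqrt K)$. The difference is orthogonal to $\ker a$, and hence it is itself $o(\sqrt K)$.

By antisymmetry, $H_0=0$ and $H_1$ is a multiple of $\ell=a^*1$. Thus
$$
\varphi_0=\varphi_1=0. \tag{21}
$$

*Step 4: the size of $\varphi=\sum_{d\le D}\varphi_d$.* The claim is that
$$
\|\varphi\|^2\le\sqrt{2/\pi}\;I_\nu/c_\nu+o(K). \tag{22}
$$
Assume $\varphi\ne0$ and let $r=\varphi/\|\varphi\|$, so that $\|\varphi\|=E[Hr]$. By (13), $r=\sum_{j\le D}r_j(Z)z^j$. The moment matrices of $z$ converge to positive definite ones, so $\sum_jr_j(Z)^2=O(1)E[r^2\mid Z]$. By (R2), each $r_j$ is bounded in every $L^p$.

Since $ar=0$, (16) shows that the vectors $(a^*)^ir/\sqrt{i!}$ are asymptotically orthonormal, and that $a+a^*$ acts on them, up to $o(1)$, by the recurrence of the Hermite polynomials. By (18), $E[r^2\ell^j]$ therefore tends to the $j$th standard Gaussian moment. So does $E[r^2z^j]$, by Hölder's inequality. Thus $E[r^2\mid z]-1$ is a polynomial in $z$ of degree at most $2D$ whose inner products with $1,z,\dots,z^{2D}$ tend to zero. Its coefficients tend to zero as well, and the constant term gives $Er_0^2\to1$.

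Let $H'=H1_{\{|z|\le1/2\}}$. Since $r-r_0$ has the factor $z$, and $|H-H'|\le2|Hz|$, (15) gives
$$
E[Hr]=E[H'r_0]+o(\sqrt K).
$$
Let $\pi_+$ and $\pi_-$ be the conditional probabilities, given $Z$, that $H'=1$ and that $H'=-1$. These events lie in $\{z>0\}$ and $\{z<0\}$, respectively, and the density of $z$ is at most $\mu_n$. So $E[|H'z|\mid Z]\ge(\pi_+^2+\pi_-^2)/(2\mu_n)$. With (14),
$$
\big(E[H'\mid Z]\big)^2\le\pi_+^2+\pi_-^2\le\frac{2\mu_n}{b_\nu(Z)}E\big[|H|w_\nu\mid Z\big].
$$
The Cauchy–Schwarz inequality now yields
$$
\big(E[H'r_0]\big)^2\le2\mu_nI_\nu\,E[r_0^2/b_\nu].
$$
The last expectation tends to $1/c_\nu$, which proves (22).

*Step 5: conclusion.* Write $\varphi$ for the vector obtained from $F$, and $\psi$ for the one obtained from $G$. By (16), (17) and (20),
$$
\sum_{d\le D}\langle F_d,\Lambda G_d\rangle=\sum_{i+2j\le D}\binom{2j}j8^{-j}\langle\varphi_i,\Lambda\psi_i\rangle+o(K).
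$$
Here $\sum_{j\ge0}\binom{2j}j8^{-j}=\sqrt2$. By (21), only degrees $i\ge2$ contribute, and there $\Lambda\le3^{-1/2}$. By (22), the absolute value of the sum is at most
$$
\sqrt{2/3}\,\|\varphi\|\,\|\psi\|+o(K)\le\kappa\sqrt{I_1I_2}+o(K),\qquad
\kappa=\Big(\frac4{3\pi c_1c_2}\Big)^{1/2}<0.98 .
$$
Since $2\sqrt{I_1I_2}\le K$, (9) and (11) give
$$
2E[F(X)F(S)]\le\big(0.98+2C/M+2CM^2D^{-1/2}+o(1)\big)K,
$$
with the absolute constant $C$ of Theorem 4. Choose $M$, and then $D$, so that the two middle terms add up to less than $0.005$. By Theorem 1, eventually $\varepsilon\ge K/100\ge\delta^2/200$. ∎

The main result can now be assembled.

**Theorem 6.** There is an absolute constant $C$ such that the following hold for every $k\ge1$.

(i) If $f_k$ has Properties 1\* and 2, then
$$
\min(\delta,1-\delta)\le C\sqrt\varepsilon .
$$

(ii) If $f_k$ has Properties 1 and 2, then
$$
P\big(\operatorname{sgn}f_k(X)\ne\operatorname{sgn}DI_k(X)\big)\le C\sqrt\varepsilon .
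$$
In this case the following are equivalent: $\varepsilon=0$; Property 3 holds; $\operatorname{sgn}f_k=\operatorname{sgn}DI_k$ on every table.

For no $k\ge2$ can $\sqrt\varepsilon$ be replaced in (i) or (ii) by a function which is $o(\sqrt\varepsilon)$ as $\varepsilon\to0$, even if the constant may depend on $k$.

**Proof.** If (i) were false, there would be a sequence of parameters with $\varepsilon/\min(\delta,1-\delta)^2\to0$. Along it $\varepsilon\to0$, and $k\to\infty$ by Theorem 2. Replacing $f_k$ by $-f_k$ leaves $\varepsilon$ unchanged and turns $\delta$ into $1-\delta$. So, by Theorem 3, it may be assumed that $\delta\to0$. This contradicts Theorem 5.

Under Properties 1 and 2, $g$ is nondecreasing in cell $(1,\dots,1)$. By antisymmetry, it is nondecreasing in every even cell and nonincreasing in every odd cell. So $g(X)$ and $h(X)$ are both nondecreasing functions of the independent variables $\chi_tX_t$. Such functions are nonnegatively correlated (Harris, 1960). Thus $1-2\delta=E[g(X)h(X)]\ge0$, and the bound in (ii) follows from (i).

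If $\varepsilon=0$, then $\delta=0$. By continuity, $f_k\ge0$ wherever $DI\ge0$, and $f_k\le0$ wherever $DI\le0$. If $DI(x)>0$, a small decrease of the entry in cell $(1,\dots,1)$ keeps $DI$ positive and strictly decreases $f_k$, so $f_k(x)>0$. The case $DI(x)<0$ follows by Property 2. Hence $g=h$ everywhere. This implies Property 3, because $DI$ is additive, and Property 3 implies $\varepsilon=0$.

The last assertion follows from Example 2. ∎

## 4 Discussion

The characterization of Rudas (2015) is the case $\varepsilon=0$ of Theorem 6(ii). The inequality adds that tolerating occasional reversals gives little extra freedom. A parameter with Properties 1 and 2 which departs from the direction of $DI_k$ with probability $\delta$ produces the paradox with probability at least $\delta^2/C^2$. Increasing the number of variables does not weaken this restriction, although the dimension of the set of tables grows exponentially.

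The theorem also separates the roles of the two original assumptions. Among parameters which almost always assign a direction, Property 2 alone singles out the contrast up to sign. It cannot be omitted, since every linear function of the table is directionally collapsible. Property 1 is needed only to choose between $DI_k$ and $-DI_k$, and to pass from almost all tables to all tables.

The proof gives no numerical value for $C$, because large $k$ is handled by a limiting argument. The result concerns collapsing over a binary variable, with exponential entries or, for scale invariant directions, with the uniform distribution on the simplex. The shift argument in Theorem 2 and the volume comparison in Theorem 4 use this distribution, and the corresponding statement for other Dirichlet distributions is not proved here.
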